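# Sharp Pointwise Rates for Semi-Discrete Optimal Transport with Lipschitz Maps and Discontinuous Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Nochetto proved that semi-discrete approximations of a Lipschitz optimal transport map converge with order $h^{1/2}$ in a weighted $L^2$ norm. That order is now known to be $h$. We show that $1/2$ is instead the best exponent for the maximum norm. Suppose that the source has compact support and is approximated within $h$ in $W_\infty$, and that the target density lies between two positive constants on a bounded convex domain of $\mathbb R^d$, $d\ge2$. Then the $L^p$ error is $O(h^{1/2+1/p})$ for $2\le p\le\infty$, and no larger exponent is valid for all such problems. The example is the identity map for a checkerboard density of contrast $\Lambda>1$, sampled on a Cartesian grid. Its maximum error has the exact order $h^{1/(2-\alpha)}$, where $\alpha=\frac4\pi\arctan\Lambda^{-1/2}$.

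## 1. Introduction

Li and Nochetto [12] showed that one property of the exact solution, Lipschitz continuity of the optimal map, controls the discretization error of optimal transport (OT). For a target density bounded above and below on a convex set, they deduced that the Laguerre cells lie within $O(h^{1/2})$ of their correct positions *on average* [12, Corollary 4.2]. We ask what these hypotheses imply for the *worst* cell. This section recalls the scheme, reviews what is known, and describes the answer.

### 1.1. Semi-Discrete Optimal Transport

Let $T=\nabla\varphi$, with $\varphi$ convex, be the optimal map for the quadratic cost between probability measures $\mu$ and $\nu$, where $\nu$ has density $g$ on a domain $Y$. The semi-discrete scheme replaces $\mu$ by $\mu_h=\sum_i f_i\delta_{x_i}$, with distinct nodes and $f_i>0$. It then finds values $\varphi_h(x_i)$ such that
$$
\psi_h(y):=\max_i\big(x_i\cdot y-\varphi_h(x_i)\big),\qquad F_i:=\{y\in Y:\ \psi_h(y)=x_i\cdot y-\varphi_h(x_i)\} \tag{1.1}
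$$
satisfy $\nu(F_i)=f_i$. The discrete map $T_h(x_i):=f_i^{-1}\int_{F_i}y\,d\nu$ sends each node to the barycenter of its Laguerre cell $F_i$. We study the errors
$$
E_p:=\Big(\sum_i\int_{F_i}|T(x_i)-y|^p\,d\nu\Big)^{1/p},\qquad 
\bar E_p:=\Big(\sum_i f_i\,|T(x_i)-T_h(x_i)|^p\Big)^{1/p},
$$
with $E_\infty:=\max_i\sup_{y\in F_i}|T(x_i)-y|$ and $\bar E_\infty:=\max_i|T(x_i)-T_h(x_i)|$. Note that $\bar E_p\le E_p$ and $\operatorname{diam}F_i\le2E_\infty$.

A bound on $W_2(\mu,\mu_h)$ allows nodes of tiny mass to be anywhere. We therefore assume $W_\infty(\mu,\mu_h)\le h$, which means that some coupling of $\mu$ and $\mu_h$ moves no mass farther than $h$. The Voronoi discretization of [12] has this property.

### 1.2. Known Error Estimates and Our Contribution

The estimate $E_2\le Ch^{1/2}$ of [12] builds on Gigli [8], and Berman [2] obtained the same rate for a different error. Balakrishnan and Manole [1, Corollary 2] improved it to $E_2\le\lambda W_2(\mu,\mu_h)$, where $\lambda$ is the Lipschitz constant of $T$. This settles the mean square error.

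Less is known in the maximum norm. For the identity map, the $L^\infty$–$L^2$ inequality of Bouchitté, Jimenez and Rajesh [4] gives $E_\infty\le Ch^{2/(d+2)}$. The linearization theory of Goldman, Huesmann and Otto [9] gives much finer information when the reference density is constant. The uniform stability estimate of Caja-Lopez, Delgadino and Kitagawa [5] requires Hölder continuous densities, and so excludes $\mu_h$.

Let $T$ be Lipschitz, let $\mu$ have compact support, and let $g$ lie between positive constants on a bounded convex $Y\subset\mathbb R^d$, $d\ge2$. We prove in Theorem 3.3 that
$$
\operatorname{osc}_Y(\psi_h-\varphi^*)\le Ch,\qquad E_p\le Ch^{\frac12+\frac1p}\quad(2\le p\le\infty), \tag{1.2}
$$
where $\varphi^*$ is the Legendre transform of $\varphi$. Thus the rate $h^{1/2}$ of [12] holds for every single cell, in every dimension.

Our main result is an example showing that the exponents of $E_p$ in (1.2) cannot be raised, even if $T$ is the identity. Given $\Lambda>1$, let $Y=(-1,1)^d$ and, with the convention $\operatorname{sgn}0=1$,
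$$
a(y):=\begin{cases}\Lambda&\text{if }\operatorname{sgn}y_1=\operatorname{sgn}y_2,\\ 1&\text{otherwise,}\end{cases}
\qquad \mu=\nu:=\frac{a\,dy}{\int_Ya}. \tag{1.3}
$$
For $h=1/n$, $n\in\mathbb N$, sample the density at the grid points:
$$
\{x_i\}=h\mathbb Z^d\cap\overline Y,\qquad f_i=\frac{a(x_i)}{\sum_ja(x_j)}. \tag{1.4}
$$
Then $W_\infty(\mu,\mu_h)\le Ch$. Theorem 4.5 and Corollary 5.3 give, for all small $h$,
$$
c\,h^{\beta}\le\bar E_\infty\le E_\infty\le C\,h^{\beta},\qquad 
\beta:=\frac1{2-\alpha},\quad \alpha:=\frac4\pi\arctan\frac1{\sqrt\Lambda}\in(0,1), \tag{1.5}
$$
together with $\bar E_p\ge c\,h^{\beta(1+2/p)}$. For instance, $\Lambda=3$ gives exactly $h^{3/4}$, and $\beta\to\frac12$ as $\Lambda\to\infty$. In particular, first order convergence in $L^2$ extends to no $L^p$ with $p>2$ under these hypotheses.

The following heuristic, which is not used in the proofs, explains $\beta$. To first order, the displacement is the gradient of a solution of an equation with operator $\operatorname{div}(g\nabla\cdot)$. For the checkerboard, this operator has the $r^\alpha$ singularity studied by Piccinini and Spagnolo [15] and by Kellogg [11]. A mass error of size $h$ far from the origin therefore causes a displacement $hr^{\alpha-1}$ at distance $r$ from it. The linearization fails where this displacement equals $r$, that is, at $r=h^\beta$.

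### 1.3. Outline

Section 2 states the assumptions and derives an inequality for the error of the potential. Section 3 proves (1.2). Section 4 proves the lower bounds. Section 5 proves the upper bound in (1.5), which holds for the identity map and any piecewise Lipschitz density of contrast at most $\Lambda$ on the square. Section 6 extends the planar lower bounds in two directions: to exact Voronoi masses, with a source depending on $h$, and to fully-discrete schemes whose target is resolved more finely by a fixed factor.

## 2. Assumptions and the Duality Gap

**Assumption 2.1** (data).

(a) $Y\subset\mathbb R^d$, $d\ge2$, is open, bounded and convex, and $\nu=g\,dy$ on $Y$ with $0<c_1\le g\le c_2$.

(b) $\varphi:\mathbb R^d\to\mathbb R$ is convex, $T=\nabla\varphi$ is $\lambda$-Lipschitz, and $T_\#\mu=\nu$.

(c) $\mu$ and $\mu_h$ are supported in $K:=\overline{B}_L(0)$, and $W_\infty(\mu,\mu_h)\le h$.

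Condition (b) is the $\lambda$-regularity of [12]. We may and do assume $h\le2L$.

Let $S(y):=x_i$, where $i$ is the first index attaining the maximum in (1.1). Then $S(y)\in\partial\psi_h(y)$ for every $y$, and $S_\#\nu=\mu_h$. Define
$$
\psi(y):=\max_{x\in K}\big(x\cdot y-\varphi(x)\big),\qquad D(x,y):=\varphi(x)+\psi(y)-x\cdot y .
$$
Both $\psi$ and $\psi_h$ are convex and $L$-Lipschitz on $\mathbb R^d$, and the duality gap $D$ is nonnegative on $K\times\mathbb R^d$.

Every $y\in\overline Y$ equals $T(\bar x)$ for some $\bar x\in\operatorname{supp}\mu$. Hence $\psi=\varphi^*$ on $\overline Y$, and $D(x,T(\bar x))=\varphi(x)-\varphi(\bar x)-T(\bar x)\cdot(x-\bar x)$. The standard inequalities for convex functions with Lipschitz gradient give
$$
\frac1{2\lambda}|T(x)-T(\bar x)|^2\le D(x,T(\bar x))\le\frac\lambda2|x-\bar x|^2. \tag{2.1}
$$
We write
$$
w:=\psi_h-\psi,\qquad D_h(y):=D(S(y),y),\qquad b:=\tfrac12\lambda h^2 .
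$$
By the gluing lemma, there is a random pair $(y,\bar x)$ with $y\sim\nu$, $\bar x\sim\mu$ and $|S(y)-\bar x|\le h$. Put $z:=T(\bar x)$ and let $\Gamma$ be the law of $(y,z)$. *Both* marginals of $\Gamma$ equal $\nu$.

**Lemma 2.2** (drift inequality). *For $\Gamma$-a.e. $(y,z)$,*
$$
w(z)-w(y)\ge D_h(y)-b. \tag{2.2}
$$

*Proof.* Since $\psi_h(z)-\psi_h(y)\ge S(y)\cdot(z-y)$, we have $w(z)-w(y)\ge D(S(y),y)-D(S(y),z)$. The last term is at most $b$ by (2.1). ∎

Integrating (2.2) gives $\int D_h\,d\nu\le b$. With (2.1), this recovers the estimate of [1] in our setting:
$$
E_2\le\lambda h. \tag{2.3}
$$

## 3. Error Estimates in the Maximum Norm

We apply De Giorgi's truncation method to (2.2), with $D_h$ in the role of $|\nabla w|^2$. All level sets are taken inside $Y$.

**Lemma 3.1** (energy on level sets). *For $k\in\mathbb R$, $s>0$ and either choice of sign,*
$$
\int_{\{k+s<\pm w<k+2s\}}\min(D_h,s)\,d\nu\le b\,\nu\{\pm w>k\}.
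$$

*Proof.* Convexity of $t\mapsto(t-k)_+$ and (2.2) give
$$
(w(z)-k)_+-(w(y)-k)_+\ge\mathbf 1_{\{w(y)>k\}}\,(D_h(y)-b).
$$
The left side has zero $\Gamma$-integral, which proves the claim for the plus sign.

For the minus sign, let $\Theta(t):=\min(t,-k)$. By (2.2), $\Theta(w(y)+D_h(y))\le\Theta(w(z)+b)$. Therefore
$$
\int\big(\Theta(w+D_h)-\Theta(w)\big)\,d\nu\le\int\big(\Theta(w+b)-\Theta(w)\big)\,d\nu\le b\,\nu\{w<-k\}.
$$
The first integrand is nonnegative, and it is at least $\min(D_h,s)$ where $w<-k-s$. ∎

Since $\psi$ may have kinks, $D_h$ does not dominate $|\nabla w|^2$ pointwise. As in the stability theory of Carlier, Delalande and Mérigot [6], we use instead that $\nabla\psi$ has bounded variation.

**Lemma 3.2** (cost of crossing a layer). *Let $k\in\mathbb R$, $s>0$, $A^-:=\{w\le k\}$, $A^+:=\{w\ge k+s\}$, and $G:=\mathbf 1_{\{k<w<k+s\}}\min(D_h,s)$. Then*
$$
s^2\,|A^-|\,|A^+|\le C_d\,L\,(\operatorname{diam}Y)^d\,\min\big(|A^-|,|A^+|\big)^{1/d}\int_YG\,dy .
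$$

*Proof.* Take $y^\pm\in A^\pm$, and let $e$ be the unit vector pointing from $y^-$ to $y^+$. Set $t:=s/(2L)$ and
$$
\psi_e(\tau):=\psi(y^-+\tau e),\qquad Q(\tau):=\frac{\psi_e(\tau+t)-\psi_e(\tau)}t-\psi_e'(\tau)\ge0 .
$$
Since $\psi_e'$ is nondecreasing with values in $[-L,L]$, we have $\int_{\mathbb R}Q\le Lt=s/2$.

At $y=y^-+\tau e$, the inequality $D(S(y),y+te)\ge0$ reads
$$
t\,S(y)\cdot e\le D_h(y)+\psi_e(\tau+t)-\psi_e(\tau).
$$
Hence $\partial_ew=S\cdot e-\psi_e'\le D_h/t+Q$ for a.e. $\tau$. Since also $\partial_ew\le2L$,
$$
\partial_ew\le\frac{2L}s\min(D_h,s)+Q .
$$
The integral of $\partial_ew$ over the part of $[y^-,y^+]$ where $k<w<k+s$ equals $s$. Consequently
$$
\int_{[y^-,y^+]}G\,d\tau\ge\frac{s^2}{4L}.
$$
Integrating over $y^-\in A^-$ in polar coordinates centered at $y^+$, we obtain
$$
\frac{s^2}{4L}|A^-|\le\frac{(\operatorname{diam}Y)^d}d\int_Y\frac{G(y)}{|y-y^+|^{d-1}}\,dy .
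$$
Now integrate over $y^+\in A^+$ and use $\int_{A^+}|y-y^+|^{1-d}dy^+\le C_d|A^+|^{1/d}$. Exchanging the roles of $y^-$ and $y^+$ in these two integrations gives the bound with $|A^-|^{1/d}$. ∎

**Theorem 3.3** (convergence rates in $L^p$). *Under Assumption 2.1 there is $C=C(d,Y,c_1,c_2,\lambda,L)$ such that*
$$
\operatorname{osc}_Y(\psi_h-\varphi^*)\le Ch,\qquad E_p\le Ch^{\frac12+\frac1p}\quad(2\le p\le\infty).
$$
*In particular, $|T(x_i)-T_h(x_i)|+\operatorname{diam}F_i\le Ch^{1/2}$ for every $i$.*

*Proof.* Add a constant to $\psi_h$ so that both $\{w\le0\}$ and $\{w\ge0\}$ have volume at least $|Y|/2$. Fix a sign and put $m(k):=|\{\pm w>k\}|$. For $k\ge0$, apply Lemmas 3.2 and 3.1 to the layer $\{k+s<\pm w<k+2s\}$. This gives
$$
m(k+2s)^{1-1/d}\le C\,\frac{h^2}{s^2}\,m(k).
$$
Let $s_j:=C_*h2^{-j}$, $k_0:=0$ and $k_{j+1}:=k_j+2s_j$. Then
$$
m(k_{j+1})\le\big(CC_*^{-2}\,4^j\,m(k_j)\big)^{d/(d-1)} .
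$$
If $C_*$ is large, induction yields $m(k_j)\le|Y|\,4^{-dj}$. Thus $m(4C_*h)=0$ for both signs, so $\operatorname{osc}_Yw\le8C_*h$.

By (2.1) and (2.2), for a.e. $y\in F_i$,
$$
|T(x_i)-y|^2\le2\lambda D_h(y)\le2\lambda(\operatorname{osc}_Yw+b)\le Ch .
$$
Since $F_i$ is convex and has positive volume, this holds on all of $F_i$. Finally, $E_p^p\le E_\infty^{p-2}E_2^2$ and (2.3) give the remaining cases. ∎

## 4. Lower Bounds for the Checkerboard

In this section $\mu=\nu$ is given by (1.3), $\varphi(x)=\frac12|x|^2$, and $\alpha,\beta$ are as in (1.5). We take $d=2$ until the last step of Theorem 4.5. Constants may depend on $\Lambda$.

**Lemma 4.1** (consistency). *The measure (1.4) satisfies $W_\infty(\nu,\mu_h)\le Ch$.*

*Proof.* According to the signs of their coordinates, the nodes form four arrays, each with $n$ or $n+1$ rows and columns. Cut each quadrant of $Y$ into congruent rectangles, one for each node of its array, and spread $f_i$ uniformly over the corresponding rectangle. This moves mass by at most $2h$. It produces a density $\tilde g$ that lies between positive constants and satisfies $\|\tilde g-g\|_\infty\le Ch$.

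García Trillos and Slepčev [7, Theorem 1.2] proved that $W_\infty(g,\tilde g)\le C\|g-\tilde g\|_\infty$ for probability densities bounded above and below on a bounded connected Lipschitz domain. Their constant depends only on the domain and the bounds. The claim follows. ∎

We shall test the identity $S_\#\nu=\mu_h$ with a solution of the linearized equation that blows up at the origin. Such dual singular functions are a classical tool for extracting corner singularities in linear problems [3].

**Lemma 4.2** (dual singular function). *There is an odd continuous function $\zeta$ on $\overline Y\setminus\{0\}$, smooth in each closed quadrant away from $0$, with the following properties.*

(a) *$|\nabla^j\zeta(y)|\le C|y|^{-\alpha-j}$ off the axes, for $j=0,1,2$.*

(b) *In the closed first quadrant, $\zeta\ge1$ and $\zeta(y)\to\infty$ as $y\to0$.*

(c) *$\int_Yg\,\nabla\zeta\cdot\nabla\xi\,dy=0$ for every Lipschitz function $\xi$ on $Y$ that vanishes near $0$.*

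*Proof.* Use polar coordinates $(r,\vartheta)$, with $\vartheta$ measured from the ray $y_1=y_2>0$. Define
$$
H(\vartheta):=\begin{cases}\cos\alpha\vartheta,&|\vartheta|\le\frac\pi4,\\[2pt] \sqrt\Lambda\,\sin\alpha(\frac\pi2-\vartheta),&\frac\pi4\le\vartheta\le\frac{3\pi}4,\end{cases}
\qquad H(\vartheta+\pi):=-H(\vartheta).
$$
Because $\tan(\alpha\pi/4)=\Lambda^{-1/2}$, both $H$ and $aH'$ are continuous. Hence $(aH')'+\alpha^2aH=0$ weakly. It follows that $\zeta_0:=(r^{-\alpha}+r^\alpha)H(\vartheta)$ solves $\operatorname{div}(a\nabla\zeta_0)=0$ in the punctured unit disc, and $\partial_r\zeta_0=0$ at $r=1$.

Let $\Phi$ be the conformal map of $Y$ onto the disc with $\Phi(0)=0$ and $\Phi'(0)>0$. By uniqueness it commutes with the symmetries of the square, so it is odd and preserves each quadrant. By Schwarz reflection it extends holomorphically to a neighborhood of $\overline Y$; at a corner, four reflections close up. In particular $|\Phi(y)|$ is comparable to $|y|$.

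Thus $\zeta:=\zeta_0\circ\Phi$ satisfies (a) and (b). Property (c) follows from $a\circ\Phi=a$ and the conformal invariance of $\nabla\zeta\cdot\nabla\xi\,dy$. ∎

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put $\chi_\delta(y):=\chi(|y|/\delta)$ and $\zeta_\delta:=\chi_\delta\zeta$. Off the axes,
$$
|\nabla^j\zeta_\delta(y)|\le C(|y|+\delta)^{-\alpha-j},\qquad j=0,1,2. \tag{4.1}
$$

**Proposition 4.3** (small gradient displacements are almost invisible). *Let $u$ be Lipschitz on $Y$, with $|\nabla u|\le\delta\le\frac14$ and $y+\nabla u(y)\in\overline Y$ almost everywhere. Then*
$$
\Big|\int_Y\zeta_\delta\big(y+\nabla u(y)\big)\,d\nu(y)\Big|\le C\delta^{2-\alpha}.
$$

*Proof.* Write $\zeta_\delta(y+\nabla u)=\zeta_\delta(y)+\nabla\zeta_\delta\cdot\nabla u+\mathcal R(y)$. The first term has zero integral, since $\zeta_\delta$ is odd and $\nu$ is even.

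For the second term, normalize $u(0)=0$ and use
$$
\nabla\zeta_\delta\cdot\nabla u=\nabla\zeta\cdot\nabla(\chi_\delta u)+\nabla\chi_\delta\cdot(\zeta\nabla u-u\nabla\zeta).
$$
The first summand has zero $\nu$-integral by Lemma 4.2(c). The second is supported in $\{\delta\le|y|\le2\delta\}$, where $|u|\le2\delta^2$. It is therefore bounded by $C\delta^{-\alpha}$ and contributes at most $C\delta^{2-\alpha}$.

It remains to bound $\mathcal R$. If $y$ is farther than $\delta$ from both axes, the segment $[y,y+\nabla u]$ stays in one quadrant, and (4.1) gives $|\mathcal R|\le C\delta^2(|y|+\delta)^{-\alpha-2}$. Otherwise the gradient bound gives $|\mathcal R|\le C\delta(|y|+\delta)^{-\alpha-1}$. Hence
$$
\int_Y|\mathcal R|\,d\nu\le C\delta^2\int_0^\infty(t+\delta)^{-\alpha-1}dt\le C\delta^{2-\alpha}. \qquad∎
$$

The next lemma is a form of the monotonicity argument behind the $L^\infty$ bounds in [4, 9]. It does not depend on the density.

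**Lemma 4.4** (a large displacement spreads). *Let $x^0\in\partial\psi_h(y^0)$ and $\ell:=|x^0-y^0|>0$. Let $B$ be the ball of radius $\ell/4$ centered at $\frac12(x^0+y^0)$. Then $|S(y)-y|\ge\ell/4$ for all $y\in B$, and $|T_h(x_i)-x_i|\ge\ell/4$ for all $x_i\in B$.*

*Proof.* Monotonicity of $\partial\psi_h$ gives $(x-x^0)\cdot(y-y^0)\ge0$ whenever $x\in\partial\psi_h(y)$. By averaging in $y$, it also holds for $(x,y)=(x_i,T_h(x_i))$. The inequality can be written in either of the forms
$$
(x-y)\cdot(y-y^0)\ge(x^0-y)\cdot(y-y^0),\qquad (y-x)\cdot(x-x^0)\ge(x^0-x)\cdot(x-y^0).
$$
Every $\xi\in B$ satisfies $(x^0-\xi)\cdot(\xi-y^0)\ge3\ell^2/16$ and $|\xi-x^0|,|\xi-y^0|\le3\ell/4$. So $|x-y|\ge\ell/4$ if $y\in B$ or $x\in B$. ∎

**Theorem 4.5** (lower bounds for the identity map). *Let $d\ge2$ and $\Lambda>1$. For the problem (1.3)–(1.4) we have $W_\infty(\mu,\mu_h)\le Ch$ and, for all sufficiently small $h=1/n$,*
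$$
\bar E_p\ge c\,h^{\beta(1+2/p)}\qquad(2\le p\le\infty), \tag{4.2}
$$
*where $c,C>0$ depend only on $d$ and $\Lambda$.*

*Proof.* *Step 1: the sampling error.* Let $d=2$ and $0<\delta\le\frac14$. Pair each node $x_i$ with $-x_i$. Off the axes the two masses agree, and their contributions to $\int\zeta_\delta\,d\mu_h$ cancel. We have $a=\Lambda$ on the positive half-axes and $a=1$ on the negative ones. By Lemma 4.2(b),
$$
\int\zeta_\delta\,d\mu_h=\frac{\Lambda-1}{\sum_ia(x_i)}\sum_{j=1}^n\big(\zeta_\delta(jh,0)+\zeta_\delta(0,jh)\big)\ge\frac{(\Lambda-1)\,n}{\Lambda(2n+1)^2}\ge ch. \tag{4.3}
$$

*Step 2: one large displacement.* Now take $\delta:=h+\sup_Y|S(y)-y|$. If $\delta\le\frac14$, apply Proposition 4.3 to $u=\psi_h-\frac12|y|^2$. Since $S_\#\nu=\mu_h$, (4.3) gives $ch\le C\delta^{2-\alpha}$. Thus $\delta\ge ch^\beta$, and this is also true if $\delta>\frac14$. Because $\beta<1$, for small $h$ there is $y^0\in Y$ with $\ell:=|S(y^0)-y^0|\ge ch^\beta$.

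*Step 3: many large displacements.* Let $B$ be the ball of Lemma 4.4 with $x^0=S(y^0)$. Its center lies in $Y$. For small $h$ we have $W_\infty(\nu,\mu_h)<\ell/8$, so $\mu_h(B)\ge\nu(\frac12B)\ge c\ell^2$, where $\frac12B$ is the concentric ball of half the radius. Every node in $B$ has error at least $\ell/4$. Hence $\bar E_p\ge c\ell^{1+2/p}$.

*Step 4: higher dimensions.* For $d>2$, the measures $\nu$ and $\mu_h$ are products of their planar versions with uniform measures on $(-1,1)$ and on $h\mathbb Z\cap[-1,1]$, respectively. The product of the optimal maps of the factors is the gradient of a convex function, so it equals $S$ almost everywhere. The cells are therefore products. The one-dimensional factors move points by at most $h$, and the first two components of $T_h$ are the planar ones. Both claims follow from the planar case. ∎

Since $\beta\to\frac12$ as $\Lambda\to\infty$, we obtain the following.

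**Corollary 4.6** (optimality of the exponents). *Let $d\ge2$, $2\le p\le\infty$ and $\gamma>\frac12+\frac1p$. If $\Lambda$ is fixed and large enough, then the problem (1.3)–(1.4) satisfies $\bar E_p/W_\infty(\mu,\mu_h)^\gamma\to\infty$ as $h\to0$.*

## 5. The Exact Rate for the Identity Map

We now show that the exponent $\beta$ is exact. It is also the worst possible one among piecewise Lipschitz densities of the same contrast on the square.

**Theorem 5.1** (upper bound in terms of the contrast). *Let $Y=(-1,1)^2$ and $\mu=\nu=g\,dy$. Assume that $g$ is Lipschitz on each piece of a finite polygonal partition of $Y$, and that $\sup g\le\Lambda\inf g$ for some $\Lambda>1$. If $\mu_h$ is supported in $\overline Y$ and $W_\infty(\mu,\mu_h)\le h$, then $E_\infty\le Ch^\beta$, with $\beta$ as in (1.5) and $C=C(g,\Lambda)$.*

As in [9], the idea is that the transport inherits the decay of the linear equation at scales larger than the displacement. We transfer this decay by testing with solutions of the linearized equation, a device used for smooth densities in [10].

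Here $\lambda=1$, $v:=\nabla w=S-\mathrm{id}$, $D_h=\frac12|v|^2$ and $z=\bar x$. By Section 2, $\Gamma$-almost everywhere,
$$
|z-y-v(y)|\le h,\qquad w(z)-w(y)\ge\tfrac12\big(|v(y)|^2-h^2\big). \tag{5.1}
$$
To remove the boundary, regard $\mathbb T:=\mathbb R^2/4\mathbb Z^2$ as the union of four reflected copies of $Y$. Extend $g$ and $w$ evenly, and replace $\Gamma$ by the sum of its four reflected copies. Then $w$ is Lipschitz on $\mathbb T$, both marginals of $\Gamma$ equal $g\,dy$, and (5.1) still holds with $v=\nabla w$. By (2.3), $\|v\|_{\mathbb T}\le Ch$, where $\|\cdot\|_A$ denotes the norm of $L^2(A)$. The assumption on $g$ gives, for every disc of radius $R$,
$$
\int_{B_R}|g(\cdot+e)-g|\,dy\le C|e|R\qquad(|e|\le R\le1). \tag{5.2}
$$

We need two classical facts about planar equations with a scalar coefficient of contrast at most $\Lambda$.

- (Piccinini–Spagnolo [15].) Weak solutions of $\operatorname{div}(g\nabla U)=0$ in $B_R$ satisfy an interior $C^{0,\alpha}$ estimate, with $\alpha$ as in (1.5). In energy form,
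$$
\|\nabla U\|_{B_r}\le C(r/R)^\alpha\|\nabla U\|_{B_R}\qquad(r\le R). \tag{5.3}
$$
- (Meyers [14].) There is $q>2$ such that weak solutions of $-\operatorname{div}(g\nabla Z)=\sigma$ in $B_4$ satisfy
$$
\|\nabla Z\|_{L^q(B_3)}\le C\big(\|\nabla Z\|_{B_4}+\|\sigma\|_{B_4}\big). \tag{5.4}
$$

Fix a point of $\mathbb T$, and let $B_R$ denote the metric balls around it. No constant will depend on this point. Given $0<r\le1$, put
$$
R_j:=2^{j+3}r,\qquad A_0:=B_{R_0},\qquad A_j:=B_{R_j}\setminus B_{R_{j-1}}\quad(j\ge1).
$$
We keep only the nonempty sets $A_j$. They partition $\mathbb T$ and have $R_j\le8$.

**Lemma 5.2** (dual problem). *Let $\sigma$ be supported in $B_r$, with zero mean and $\|\sigma\|_{B_r}=1/r$. Let $Z\in H^1(\mathbb T)$ solve $-\operatorname{div}(g\nabla Z)=\sigma$. There is $\theta=\theta(\Lambda)>0$ such that, for $|e|\le r/4$,*
$$
\|\nabla Z\|_{A_j}\le C\Big(\frac r{R_j}\Big)^\alpha,\qquad 
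\|\nabla Z(\cdot+e)-\nabla Z\|_{A_j}\le C\Big(\frac{|e|}{R_j}\Big)^\theta\Big(\frac r{R_j}\Big)^\alpha .
$$

*Proof.* Poincaré's inequality gives $|\int\sigma U|\le C\|\nabla U\|_{B_r}$ for all $U\in H^1(\mathbb T)$. In particular $\|\nabla Z\|_{\mathbb T}\le C$.

For $r\le R\le2$, let $J:=\mathbf 1_{\mathbb T\setminus B_R}\nabla Z$ and solve $\operatorname{div}(g\nabla U)=\operatorname{div}J$ on $\mathbb T$. Then $\|\nabla U\|_{\mathbb T}\le C\|J\|_{\mathbb T}$, and (5.3) applies in $B_R$. Hence
$$
\|J\|_{\mathbb T}^2=\int g\,\nabla U\cdot\nabla Z=\int\sigma U\le C(r/R)^\alpha\|J\|_{\mathbb T}.
$$
Thus $\|\nabla Z\|_{\mathbb T\setminus B_R}\le C(r/R)^\alpha$, which proves the first estimate.

For the second, cover $A_j$ by a bounded number of discs $B'$ of radius $\rho:=R_j/32\ge|e|$ with centers in $A_j$. For $j\ge1$ the concentric disc $4B'$ misses $B_{R_j/4}\supset B_r$. So, for every $j\ge0$,
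$$
\|\nabla Z\|_{4B'}+\rho\|\sigma\|_{4B'}\le C(r/R_j)^\alpha. \tag{5.5}
$$
Rescale so that $\rho=1$. The difference $Z_e:=Z(\cdot+e)-Z$ solves
$$
-\operatorname{div}(g\nabla Z_e)=\operatorname{div}\Big(\big(g(\cdot+e)-g\big)\nabla Z(\cdot+e)+e\int_0^1\sigma(\cdot+te)\,dt\Big).
$$
Caccioppoli's inequality and $\|Z_e\|_{2B'}\le|e|\,\|\nabla Z\|_{3B'}$ give
$$
\|\nabla Z_e\|_{B'}\le C|e|\big(\|\nabla Z\|_{3B'}+\|\sigma\|_{3B'}\big)+C\big\|\big(g(\cdot+e)-g\big)\nabla Z(\cdot+e)\big\|_{2B'} .
$$
By Hölder's inequality, (5.2) and (5.4), the right side is at most $C|e|^\theta(\|\nabla Z\|_{4B'}+\|\sigma\|_{4B'})$, with $\theta=\frac12-\frac1q$. Scale back and use (5.5). ∎

*Proof of Theorem 5.1.* Put $\delta:=h+E_\infty$, so that $|z-y|\le\delta$ holds $\Gamma$-almost everywhere. For a number $M\ge8$ to be chosen, let
$$
N:=\sup_{R\ge M\delta}R^{-\alpha}\|v\|_{B_R}<\infty .
$$
Until $M$ is fixed, constants are independent of it.

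*Step 1: oscillation of $w$.* Let $M\delta\le r\le1$, and take $\sigma$ and $Z$ as in Lemma 5.2. Let $Z^\delta$ be a standard mollification of $Z$ at scale $\delta$. For $|y'-y|\le\delta$,
$$
|\nabla Z^\delta(y')-\nabla Z(y)|\le\omega(y):=C\delta^{-2}\int_{|e|\le2\delta}|\nabla Z(y+e)-\nabla Z(y)|\,de .
$$
Integrating along the segment from $y$ to $z$ and using (5.1), we get
$$
\big|Z^\delta(z)-Z^\delta(y)-v(y)\cdot\nabla Z(y)\big|\le\big(|v(y)|+h\big)\,\omega(y)+h\,|\nabla Z(y)| .
$$
The $\Gamma$-integral of $Z^\delta(z)-Z^\delta(y)$ is zero, while $\int g\,v\cdot\nabla Z=\int\sigma w$. Since $2\delta\le r/4$, Lemma 5.2 gives $\|\omega\|_{A_j}\le C(\delta/R_j)^\theta(r/R_j)^\alpha$. By the Cauchy–Schwarz inequality on each $A_j$,
$$
\Big|\int\sigma w\Big|\le C\sum_j\Big[\big(NR_j^\alpha+hR_j\big)\Big(\frac\delta{R_j}\Big)^\theta+hR_j\Big]\Big(\frac r{R_j}\Big)^\alpha\le Cr^\alpha\big(M^{-\theta}N+h\big).
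$$
The last step uses $\theta>0$, $\alpha<1$ and $R_j\le8$. Let $w_r$ be the mean of $w$ on $B_r$. Taking the supremum over $\sigma$ yields
$$
r^{-1}\|w-w_r\|_{B_r}\le Cr^\alpha\big(M^{-\theta}N+h\big). \tag{5.6}
$$

*Step 2: a Caccioppoli inequality.* Let $M\delta\le r\le\frac13$. Take a cutoff $0\le\eta\le1$ supported in $B_{2r}$, with $\eta=1$ on $B_r$ and $|\nabla\eta|\le C/r$. Equality of the marginals, applied to $\eta\,(w-w_{3r})$, gives
$$
\int\eta(y)\big(w(z)-w(y)\big)\,d\Gamma=\int\big(\eta(y)-\eta(z)\big)\big(w(z)-w_{3r}\big)\,d\Gamma .
$$
The integrand on the right vanishes unless $y,z\in B_{3r}$. By (5.1) and then (5.6),
$$
\begin{aligned}
\|v\|_{B_r}^2&\le Ch^2r^2+C\big(\|v\|_{B_{3r}}+hr\big)\,r^{-1}\|w-w_{3r}\|_{B_{3r}}\\
&\le Cr^{2\alpha}(N+h)\big(M^{-\theta}N+h\big).
\end{aligned}
$$
For $r>\frac13$ the final bound follows from $\|v\|_{\mathbb T}\le Ch$. Hence $N^2\le C(N+h)(M^{-\theta}N+h)$. Fixing $M$ large, we conclude that $N\le Ch$.

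*Step 3: conclusion.* Choose a node $x^0=x_i$ and a point $y^0\in F_i$ with $\ell:=|x^0-y^0|\ge E_\infty/2$. Center the balls at their midpoint, which lies in $Y$. Lemma 4.4 gives
$$
c\,E_\infty^2\le\|v\|_{B_{M\delta}}\le N(M\delta)^\alpha\le Ch\,(h+E_\infty)^\alpha .
$$
So either $E_\infty\le h$ or $E_\infty^{2-\alpha}\le Ch$. Since $h$ is bounded, $E_\infty\le Ch^\beta$ in both cases. ∎

**Corollary 5.3** (exact rate for the checkerboard). *For every $d\ge2$ and $\Lambda>1$, the problem (1.3)–(1.4) satisfies (1.5) for all small $h=1/n$.*

*Proof.* The lower bound is Theorem 4.5. For $d=2$, the upper bound follows from Theorem 5.1 and Lemma 4.1. For $d>2$, use the product structure in Step 4 of Theorem 4.5. ∎

## 6. Lower Bounds for Exact Masses and Fully-Discrete Schemes

The masses (1.4) come from a quadrature rule. Li and Nochetto also consider the exact masses $f_i=\mu(V_i)$ of the Voronoi cells $V_i$. For the identity map this choice gives $F_i=V_i$, but it does not improve Theorem 3.3 in general.

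**Theorem 6.1** (exact Voronoi masses). *Let $d=2$ and let $\nu$ be given by (1.3). For $h=1/n$, divide $Y$ into squares $V_i$ of side $h$ with centers $x_i$. For each small $h$ there is a smooth $\varphi$, depending on $h$, with $\frac12I\le D^2\varphi\le2I$ and $T(Y)=Y$, such that (4.2) holds for $\mu:=(T^{-1})_\#\nu$ and $f_i:=\mu(V_i)$. The constant $c$ is independent of $h$.*

*Proof.* By Lemma 4.2(a) and (b), $\partial_1\zeta$ does not vanish identically in $(0,1)^2$. Choose $\eta\in C_c^\infty((0,1)^2)$ with $\int\eta\,\partial_1\zeta\ne0$, and set
$$
\varphi(x):=\tfrac12|x|^2+P(x),\qquad P(x):=h^2\eta(x)\sin(2\pi x_1/h),
$$
where $x_1$ is the first coordinate of $x$. After multiplying $\eta$ by a small constant, we have $|D^2P|\le\frac12$ for all $h\le1$.

Then $T$ is a diffeomorphism equal to the identity outside $\operatorname{supp}\eta$, so it preserves each quadrant of $Y$. Also $|T-\mathrm{id}|\le Ch$, and hence $W_\infty(\nu,\mu_h)\le Ch$.

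Since $\partial_{12}P=O(h)$ and $\partial_{22}P=O(h^2)$, the density of $\mu$ is
$$
g\det(I+D^2P)=g\,\big(1+\partial_{11}P+O(h^2)\big).
$$
On the vertical sides of each $V_i$ we have $\partial_1P=2\pi h\eta$. Writing $g_+$ for the value of $g$ in the first quadrant, we get
$$
f_i-\nu(V_i)=2\pi g_+h\int_{V_i}\partial_1\eta+O(h^4),
$$
and the left side is zero if $V_i$ misses $\operatorname{supp}\eta$. By symmetry, $\sum_i\nu(V_i)\zeta_\delta(x_i)=0$. Therefore, for all $h$ and $\delta$ below a fixed $\delta_0\le\frac14$,
$$
\int\zeta_\delta\,d\mu_h=-2\pi g_+h\int\eta\,\partial_1\zeta+O(h^2).
$$
For small $h$ the absolute value is at least $ch$, which replaces (4.3). Steps 2 and 3 of Theorem 4.5 now apply, with $\delta_0$ in place of $\frac14$. At the nodes in $B$ they give $|T(x_i)-T_h(x_i)|\ge\ell/4-Ch\ge\ell/8$. ∎

A fully-discrete scheme also replaces $\nu$ by $\nu_h=\sum_jg_j\delta_{y_j}$. It computes an optimal plan $(\gamma_{ij})$ between $\mu_h$ and $\nu_h$, and sets $T_h(x_i):=f_i^{-1}\sum_j\gamma_{ij}y_j$.

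**Theorem 6.2** (fully-discrete schemes). *Let $d=2$, and let $\mu=\nu$ and $\mu_h$ be given by (1.3)–(1.4). There is $\kappa=\kappa(\Lambda)>0$ such that, if $h$ is small and $W_\infty(\nu,\nu_h)\le\kappa h$, then (4.2) holds for every optimal plan.*

*Proof.* Let $\varphi_h$ be an optimal dual variable, and define $\psi_h$ and $S$ as before. Complementary slackness gives $x_i\in\partial\psi_h(y_j)$ whenever $\gamma_{ij}>0$, so Lemma 4.4 remains valid. By Steps 2 and 3 of Theorem 4.5, it suffices to prove
$$
\delta:=h+\sup_Y|S(y)-y|\ge ch^\beta .
$$
We may assume $\delta\le\frac14$ and $\varepsilon:=\kappa h\le h/3$. Glue the plans to obtain random points $x\sim\mu_h$, $y'\sim\nu_h$ and $y\sim\nu$, with $x\in\partial\psi_h(y')$ and $|y'-y|\le\varepsilon$. We compare $x$ with $S(y)$.

First, let $\xi:=(x-y)/2$. The point $y+\xi$ lies in $Y$, and monotonicity gives $(x-S(y+\xi))\cdot(y'-y-\xi)\ge0$. Hence $|\xi|^2\le2\delta|\xi|+\delta^2$, so $|x-y|\le6\delta$. By (4.1),
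$$
|\zeta_\delta(x)-\zeta_\delta(S(y))|\le C(|y|+\delta)^{-\alpha-1}|x-S(y)|. \tag{6.1}
$$

Second, subtract from $\psi_h$ its supporting affine function at $y$ with slope $S(y)$. The result $\Psi\ge0$ is convex, and $x-S(y)\in\partial\Psi(y')$. Thus $\varepsilon|x-S(y)|\le\max_{\overline B_{2\varepsilon}(y)}\Psi$. This disc lies in the convex hull of the four points $y\pm3\varepsilon e_k$, so
$$
|x-S(y)|\le\omega(y):=\frac1\varepsilon\sum_{k=1}^2\big(\psi_h(y+3\varepsilon e_k)-2\psi_h(y)+\psi_h(y-3\varepsilon e_k)\big).
$$

Now let $\delta\le R\le1$. The oscillation of $S$ on $[-R-h,R+h]^2$ is at most $CR$. This follows from the definition of $\delta$ if $R+h<1$, and from the boundedness of $S$ otherwise. Integrating the second differences along lines therefore gives $\int_{(-R,R)^2}\omega\le C\varepsilon R^2$. Summing over dyadic $R$, and using $\alpha<1$, we find
$$
\int_Y(|y|+\delta)^{-\alpha-1}\omega\,d\nu\le C\varepsilon .
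$$
Together with (4.3), (6.1) and Proposition 4.3, this yields
$$
ch\le\int\zeta_\delta\,d\mu_h\le C\delta^{2-\alpha}+C\kappa h .
$$
Choosing $\kappa$ small finishes the proof. ∎

We end with some comments on the scope of these results.

- For a log-concave density on a convex body, Letrouit and Manole [13] bound the $L^2$ error of the potential by $CW_2(\mu,\mu_h)$, with no regularity of $T$. Theorem 3.3 needs a Lipschitz map and the distance $W_\infty$, but it is uniform and allows discontinuous densities.
- The exponent $\frac12$ is optimal over all contrasts. We do not claim that it is attained at a fixed contrast. Nor do we know whether Theorem 5.1 holds for all measurable densities of contrast $\Lambda$.
- The lower bounds concern the positions of the Laguerre cells. Whether the bound $\operatorname{diam}F_i\le Ch^{1/2}$ is also optimal is not settled here.
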